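# The Cost of Removing the Past from Extended Bounded Response LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Bounded Response LTL with Past ($\mathsf{LTL_{EBR}{+}P}$) is a safety fragment of Linear Temporal Logic designed for symbolic reactive synthesis. Cimatti et al. proved that its past-free fragment $\mathsf{LTL_{EBR}}$ is strictly less expressive. This leaves open how much past modalities help with the properties that $\mathsf{LTL_{EBR}}$ can express.

In this paper, we show that removing the past, when it can be removed, costs exactly two exponentials in the worst case, and exactly three if the constants of bounded operators are written in binary. We first construct formulas of size $O(\ell)$, or $O(\log \ell)$ with binary constants, that have an equivalent in $\mathsf{LTL_{EBR}}$ but none with fewer than $2^{2^{\ell}/12}$ distinct subformulas. They use a fixed alphabet and a single fixed past formula. We then prove upper bounds of the same exponential height.

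## 1 Introduction

Past modalities add no expressive power to Linear Temporal Logic (LTL) [9], but they can make formulas exponentially shorter [10]. Exponential gaps between past and future formalisms are also known on finite words and for safety and co-safety fragments [2, 7].

Extended Bounded Response LTL was introduced in [5]. Its layered syntax allows a fully symbolic compilation into deterministic automata. We write EBR+P for the logic with past and EBR for its past-free fragment. Cimatti, Geatti, Gigante, Montanari and Tonetta [6] proved that EBR+P defines all the safety languages of LTL, as Safety-LTL does, while EBR cannot define $\mathsf G(p_1\lor\mathsf Gp_2)$.

One might hope to complement this separation with a positive result: whenever a specification is definable in EBR, it can be rewritten into EBR at a moderate cost. We show how far this is from being true. Among the EBR+P formulas of size at most $n$ that have an equivalent in EBR, the worst-case size of the smallest equivalent is as follows.

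| Input formula | Lower bound | Upper bound |
|---|---|---|
| without constants | $2^{2^{\Omega(n)}}$ | $2^{2^{O(n^2)}}$ |
| with binary constants | $2^{2^{2^{\Omega(n)}}}$ | $2^{2^{2^{O(n)}}}$ |

The lower bounds count distinct subformulas and allow arbitrary constants in the output. The upper bounds count all the nodes of the syntax tree and use no constants. The doubly exponential lower bound also holds for Safety-LTL inputs.

The gaps in [2, 7, 10] are singly exponential, and Arteche and Hermo [3] remark that translating EBR+P into Safety-LTL might cause a blow-up. We know of no earlier bound for translations into EBR.

We use several existing ideas. Separating events by stretches too long for any bounded subformula comes from [6]. Embeddings of words that respect first occurrences were studied by Aichinger, Mayr and McKenzie [1]. Cut-and-paste arguments are standard for automata accepting subword-closed languages; see [8]. The upper bound factorizes words by idempotents, following Straubing [14] and Place and Zeitoun [12].

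Section 2 fixes notation and describes how EBR formulas are violated. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Extended Bounded Response LTL

Let $\Sigma$ be a finite set of propositions and $\Gamma=2^\Sigma$. Formulas have their usual semantics over state sequences $\sigma\in\Gamma^\omega$. We write $\sigma[i,j)$ for $\sigma_i\cdots\sigma_{j-1}$. A letter of $\Gamma$ also denotes the conjunction of literals that describes it.

**Definition 1** ([5, 6]). EBR+P consists of the formulas $\chi$ generated by

$$
\begin{aligned}
\eta&::=p\mid\neg\eta\mid\eta\lor\eta\mid\mathsf Y\eta\mid\eta\,\mathsf S\,\eta&&\text{pure past layer}\\
\psi&::=\eta\mid\neg\psi\mid\psi\lor\psi\mid\mathsf X\psi\mid\psi\,\mathsf U^{[a,b]}\psi&&\text{bounded layer}\\
\phi&::=\psi\mid\phi\land\phi\mid\mathsf X\phi\mid\mathsf G\phi\mid\psi\,\mathsf R\,\phi&&\text{future layer}\\
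\chi&::=\phi\mid\chi\lor\chi\mid\chi\land\chi&&\text{Boolean layer.}
\end{aligned}
$$

EBR is the fragment without $\mathsf Y$ and $\mathsf S$. A *bounded formula* is an EBR formula of the bounded layer.

The *size* of a formula is the number of nodes of its syntax tree plus the binary lengths of its constants. A formula is *constant-free* if it has no $\mathsf U^{[a,b]}$. Its *lookahead* $D(\chi)$ is the greatest total weight of a branch of the syntax tree, where $\mathsf X$ weighs $1$, $\mathsf U^{[a,b]}$ weighs $b$, and other nodes weigh $0$.

An *until chain* is a formula $\beta_1\,\mathsf U\,(\beta_2\,\mathsf U\cdots\mathsf U\,\beta_m)$ with $m\ge1$ and all $\beta_i$ bounded. By duality, the negation of a positive Boolean combination of until chains can be written in EBR with a linear increase in size.

### 2.2 Words, walks and automata

An *embedding* of a word $w'$ in a word $w$ is a strictly increasing, letter-preserving map between their positions. If one exists, $w'$ is a *subword* of $w$. Graphs are directed and may have parallel edges. A *walk* is a word of edges, each starting where the previous one ends.

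A deterministic automaton is *counter-free* if, for all states $q$, words $w$ and $m\geq1$, $q\cdot w^m=q$ implies $q\cdot w=q$.

**Proposition 1** ([9, 11]). For every counter-free automaton over $\Gamma$ there is a pure past formula that holds at position $t$ of $\sigma$ iff the automaton accepts $\sigma[0,t+1)$.

The next fact is Savitch's recursion [13], which splits a path at its midpoint.

**Proposition 2.** Consider a graph with $R\geq2$ nodes and no parallel arcs, whose arcs are labelled by formulas of size at most $m$. For any two nodes, some positive Boolean combination of the labels, of size $m\cdot R^{O(\log R)}$, holds iff there is a path from the first to the second with only true labels.

### 2.3 Violation automata

Let $\chi$ be an EBR formula with $s$ distinct subformulas, and let $k>D(\chi)$. The *windows* of $\sigma$ are the words $\sigma[t,t+k)$, for $t=0,1,\dots$, in this order. The formula $\chi$ is a positive Boolean combination of future-layer formulas, which we call its *constituents*.

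The *violation automaton* of $\chi$ is a nondeterministic automaton that reads windows. Its states are the pairs $(\phi,i)$ reachable from the pairs $(\text{constituent},0)$ by the following rules.

- If $\phi$ is bounded, $(\phi,i)$ has no moves. It *fires* on the windows in which $\phi$ is false at offset $i$. The remaining rules apply to the other formulas.
- $(\phi_1\land\phi_2,i)$ has $\varepsilon$-moves to $(\phi_1,i)$ and $(\phi_2,i)$.
- $(\mathsf X\phi,i)$ has an $\varepsilon$-move to $(\phi,i+1)$.
- $(\psi\,\mathsf R\,\phi,i)$ has an $\varepsilon$-move to $(\phi,i)$, and a self-loop on each window in which $\psi$ is false at offset $i$. We treat $\mathsf G\phi$ as $\bot\,\mathsf R\,\phi$.

Since $i<s$, there are at most $s^2$ states.

**Lemma 1.**

1. A constituent $\phi$ is false on $\sigma$ iff, for some $t$, the automaton can read the first $t$ windows from $(\phi,0)$ and reach a state that fires on the next window.
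2. If the automaton can go from $q$ to $q'$ reading a word, it can do so reading any subword.
3. In item 1, $t$ can be taken to be the first occurrence of the window on which the run fires.

*Proof.* Item 1 follows by induction on $\phi$, for all starting positions and offsets, using $\neg(\psi\,\mathsf R\,\phi)\equiv\neg\psi\,\mathsf U\,\neg\phi$. Item 2 holds because only self-loops read input. Item 3 follows from item 2, since a prefix is a subword. ∎

**Lemma 2.** Suppose that every window $\gamma$ of $\sigma'$ is a window of $\sigma$, and that the windows before the first $\gamma$ in $\sigma$ form a subword of those before the first $\gamma$ in $\sigma'$. Then $\sigma\models\chi$ implies $\sigma'\models\chi$.

*Proof.* By Lemma 1, every constituent that is false on $\sigma'$ is false on $\sigma$. ∎

**Remark 1.** We avoid the canonical form of [6, Lemma 1], which claims that EBR reduces to positive combinations of $\mathsf X^i\alpha$, $\mathsf X^i\mathsf G\alpha$ and $\mathsf X^i(\alpha\,\mathsf R\,\beta)$ with $\alpha,\beta$ bounded past. That claim fails for nested releases. Let $a=\{p_1,p_3\}$, $b=\{p_2,p_3\}$ and $c=\{p_3\}$. The formula $p_1\,\mathsf R\,(p_2\,\mathsf R\,p_3)$ holds on $c^kbc^kac^kbc^k\emptyset^\omega$ and fails on $c^kbc^kac^k\emptyset^\omega$. For large $k$, a given canonical formula cannot distinguish these words, because factors of bounded length first appear in the same order in both. The separation theorem of [6] stands: Lemma 2 applies to the two state sequences used there, once their marked positions are far enough apart.

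## 3 Removing the past can cost two or three exponentials

In this section, we construct EBR+P formulas $\varphi_\ell$, for $\ell\ge2$, that are definable in EBR, but only by very large formulas. Throughout, $N=2^\ell$ and $[N]=\{1,\dots,N\}$.

### 3.1 The general idea

The state sequences of interest encode walks in a graph made of $N$ ladders, each with $N$ rungs. A good walk crosses one rung of each ladder. A bad walk visits each rung from just one of its two sides, and the choice of sides carries $N$ bits per ladder.

We add material to the bad walks so that, if a crossing were available in just one ladder, the whole good walk would be a subword. Since violation automata are closed under subwords, they must remember many of the $N$ bits in the middle of a typical ladder. This takes $2^{\Omega(N)}$ states.

Each walk starts with a preamble that lists the edges to come. The preamble prevents an EBR formula from detecting the bad walk by the first appearance of a window. It also lists only one side of each rung, which keeps the language definable in EBR.

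### 3.2 The graph

For $i\in[N]$, ladder $i$ has vertices $l_{i0},\dots,l_{iN}$, $r_{i0},\dots,r_{iN}$ and $m_{i1},\dots,m_{iN}$. We identify $r_{iN}$ with $l_{i+1,0}$ for $i<N$. The edges are $c_i:l_{iN}\to r_{i0}$ and, for $j\in[N]$,

$$
\begin{aligned}
\lambda_{ij}&:l_{i,j-1}\to l_{ij},& a_{ij}&:l_{ij}\to m_{ij},& \bar a_{ij}&:m_{ij}\to l_{ij},\\
\rho_{ij}&:r_{i,j-1}\to r_{ij},& b_{ij}&:m_{ij}\to r_{ij},& \bar b_{ij}&:r_{ij}\to m_{ij}.
\end{aligned}
$$

Define the walks

$$
A_i=\prod_{j=1}^N\lambda_{ij}a_{ij}\bar a_{ij},\qquad B_i=\prod_{j=1}^N\rho_{ij}\bar b_{ij}b_{ij},\qquad x_i(j)=\lambda_{i1}\cdots\lambda_{ij}\,a_{ij}b_{ij}\,\rho_{i,j+1}\cdots\rho_{iN}.
$$

Let $F_i$ list all the $\lambda_{ij}$, then all the $a_{ij}$, then all the $b_{ij}$, then all the $\rho_{ij}$, each group by increasing $j$. Every $x_i(j)$ is a subword of $F_i$.

To *join* a list means to add a fresh edge to the graph and to the list wherever consecutive endpoints differ. For $i<N$, let $D_i$ be the list $F_{i+1}F_i$, joined into a walk from $r_{iN}$ to itself. The *main part* is

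$$Q=A_1c_1B_1\,D_1\,A_2c_2B_2\,D_2\cdots D_{N-1}\,A_Nc_NB_N.$$

The *preamble* $P$ lists once each edge of $Q$ other than the $\bar a_{ij}$ and $\bar b_{ij}$. It then lists, for all $(i,j)$ in lexicographic order, the block
$$b_{ij}\,\bar a_{ij}\,\bar b_{ij}\,a_{ij}.$$
We join $P$ starting from a fresh vertex $o$, treating each block as a unit from $m_{ij}$ to $m_{ij}$. The blocks themselves are not walks, because $\bar a_{ij}$ ends at $l_{ij}$ and $\bar b_{ij}$ starts at $r_{ij}$.

Finally, add an edge $\diamond:m_{NN}\to l_{10}$ and an edge $\#$ from $r_{NN}$ to a fresh vertex, and put
$$Z=P\diamond Q\,\#.$$

The following facts are immediate from the construction.

- No edge is a self-loop.
- Each vertex is an endpoint of the edge at no more than $\kappa$ positions of $Z$, for a constant $\kappa$ independent of $\ell$.
- The word $Z$ has length $O(N^2)$ and can be listed, with the endpoints of its edges, in space $O(\ell)$.

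**Definition 2.** A *shortcut* is a pair of positions of $Z$ consisting of the occurrence of $a_{ij}$ in $A_i$ and the occurrence of $b_{ij}$ in $B_i$, for some $i,j$. A walk from $o$ is *bad* if it ends with $\#$ and has an embedding in $Z$ that maps no two consecutive positions to a shortcut.

For $z\subseteq[N]$, let $A_i(z)$ be $A_i$ with the factors $a_{ij}\bar a_{ij}$ kept only for $j\in z$. Let $B_i(z)$ be $B_i$ with the factors $\bar b_{ij}b_{ij}$ kept only for $j\notin z$. For a tuple $\mathbf z=(z_1,\dots,z_N)$ of subsets of $[N]$ and a tuple $\mathbf j\in[N]^N$, define three walks:

- $y(\mathbf z)$ is $Q$ with each $A_i,B_i$ replaced by $A_i(z_i),B_i(z_i)$;
- $u(\mathbf z)$ is $P$ with block $(i,j)$ replaced by $\bar a_{ij}a_{ij}$ if $j\in z_i$, and by $b_{ij}\bar b_{ij}$ otherwise;
- $x(\mathbf j)=x_1(j_1)\cdots x_N(j_N)$.

Every edge of $y(\mathbf z)$ occurs in $u(\mathbf z)$.

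**Lemma 3.** For all $\mathbf z$ and $\mathbf j$:

1. $u(\mathbf z)\diamond y(\mathbf z)\#$ is bad, and $u(\mathbf z)\diamond x(\mathbf j)\#$ is not.
2. If $j_i\in z\setminus z'$ for some $i$ and some $z,z'\subseteq[N]$, then $x(\mathbf j)$ is a subword of the word obtained from $y(\mathbf z)$ by replacing $A_i(z_i)c_iB_i(z_i)$ with $A_i(z)c_iB_i(z')$.

*Proof.* (1) The natural embedding of the first walk uses no shortcut. Suppose that the second walk has such an embedding. Since $\diamond$ occurs once in $Z$, it embeds $x(\mathbf j)$ in $Q$.

We show by induction on $i$ that $b_{ij_i}$ is mapped into the copy of $F_i$ in $D_i$. The edge $a_{ij_i}$ occurs only in $D_{i-1}$, $A_i$ and $D_i$. It is not mapped into $D_{i-1}$: either $i=1$, or its occurrence there precedes the image of $b_{i-1,j_{i-1}}$. So the next edge, $b_{ij_i}$, is mapped into $B_i$ or $D_i$, and $B_i$ would give a shortcut. For $i=N$ we get a contradiction, as there is no $D_N$.

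(2) Embed $x_h(j_h)$ in $D_h$ for $h<i$, in $A_i(z)c_iB_i(z')$ for $h=i$, and in $D_{h-1}$ for $h>i$. ∎

**Lemma 4.** Let $w$ be bad. Let $w'$ be a walk from $o$ with an embedding in $w$ whose image contains the first occurrence of every edge of $w$. Then $w'$ is bad.

*Proof.* The walk $w'$ ends with $\#$. Compose its embedding with a shortcut-free embedding of $w$ in $Z$. Suppose that two consecutive positions of $w'$ are mapped to the shortcut of rung $(i,j)$.

Their images in $w$ are not consecutive, so they enclose a nonempty walk from $m_{ij}$ to $m_{ij}$. Between the two positions of the shortcut, the only edge of $Z$ leaving $m_{ij}$ is $\bar a_{ij}$, and the only one entering it is $\bar b_{ij}$. The enclosed walk therefore contains both.

These two occurrences are outside the image of $w'$, so both edges occur earlier in $w$. The earlier occurrences must be mapped into block $(i,j)$ of $P$, where they are adjacent. Hence $\bar a_{ij}\bar b_{ij}$ is a factor of $w$, which is impossible in a walk. ∎

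### 3.3 The formulas

We first show that badness can be recognized by an automaton that does not depend on $\ell$.

**Lemma 5.** There are a finite set of colours and a counter-free automaton over it, both independent of $\ell$, with the following property. The edges can be coloured, in space $O(\ell)$, so that a finite walk from $o$ is bad iff its sequence of colours is accepted.

*Proof.* Give distinct *ports* in $[\kappa]$ to the edges entering each vertex, except that $\#$ gets port $0$. Let $O$ be the ordered set $1<\dots<\kappa<\infty$.

Say that a position of $Z$ *may follow* another if it comes later and the two are not a shortcut. Let $e$ enter the source of $e'$ through port $d$. For $r\in O$, let $f_d(r)$ be the least $r'$ such that the $r'$-th occurrence of $e'$ in $Z$ may follow the $r$-th occurrence of $e$. It is $\infty$ if no such occurrences exist.

The map $f_d$ is order-preserving. Indeed, no $a_{ij}$ lies strictly inside the shortcut of rung $(i,j)$, so a position that may follow one occurrence of $e$ may follow every earlier one. For unused ports let $f_d$ be constantly $\infty$, except that all $f_d$ are constantly $1$ for the edge leaving $o$.

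The colour of $e'$ consists of its port $d'$ and the maps $f_0,\dots,f_\kappa$. The colours are all such tuples with order-preserving maps. The automaton has states $(d,r)$, starts in $(1,1)$, and on this colour moves to $(d',f_d(r))$.

By induction and monotonicity, after a nonempty walk $r$ is the number of the earliest occurrence of its last edge at which a shortcut-free embedding can end, or $\infty$ if there is none. So we accept in the states $(0,r)$ with $r\ne\infty$.

After one copy of a nonempty word, further copies leave $d$ unchanged and apply one order-preserving map to $r$. All periodic points of such a map on a finite chain are fixed. Hence the automaton is counter-free. ∎

Next we encode walks as computations of one fixed Turing machine, run on $\ell$ cells between two end-markers. A large enough tape alphabet lets it simulate space $O(\ell)$.

For each vertex $v$, the machine has an *idle* configuration $I_v$, whose tape holds the name of $v$. The name of $o$ is the blank tape. From $I_v$, without moving its head, the machine either stays in $I_v$ or enters one of $\kappa$ special states. This is its only nondeterministic choice.

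From the $d$-th special state it runs deterministically. It halts if $v$ has fewer than $d$ outgoing edges. Otherwise, let $e:v\to v'$ be the $d$-th one. The machine passes exactly once through a state that reports a colour, namely that of $e$, and arrives at $I_{v'}$. It meets no other special or idle state on the way. Let $C_e$ be the sequence of configurations strictly between $I_v$ and $I_{v'}$.

Write each configuration as $h=\ell+3$ letters, starting with a separator and attaching the state to the scanned cell. These letters are represented in a fixed alphabet $\Gamma=2^\Sigma$. The infinite computations from $I_o$ are the words
$$I_{v_0}^{n_0}\,C_{e_1}\,I_{v_1}^{n_1}\,C_{e_2}\cdots\qquad(n_i\ge1),$$
where $e_1e_2\cdots$ is a walk from $v_0=o$. If the walk is finite, the last exponent is $\omega$. We call these words the *encodings* of the walk.

As usual, there is a fixed table $\Delta$ that gives the possible next contents of a cell from its current contents and those of its two neighbours. It gives none for the scanned cell of a halting configuration. Let $\iota_\ell$ say that the word starts with $I_o$ and a separator, and let
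$$\psi_\ell=\bigwedge_{a,b,c\in\Gamma}\Big(a\land\mathsf Xb\land\mathsf{XX}c\to\mathsf X^{h+1}\bigvee\Delta(a,b,c)\Big).$$
The models of $\iota_\ell\land\mathsf G\psi_\ell$ are exactly the encodings.

Let the automaton of Lemma 5 read the reported colours and ignore all other letters. It remains counter-free. By Proposition 1, there is a pure past formula $\alpha$, independent of $\ell$, saying that the current prefix is not accepted. Put
$$\varphi_\ell=\iota_\ell\land\mathsf G\psi_\ell\land\mathsf G\alpha .$$
Its models are the encodings of the walks that are not bad.

With nested $\mathsf X$ operators, $\varphi_\ell$ is constant-free and has size $O(\ell)$. With binary constants it has size $O(\log\ell)$: write $\mathsf X^{h+1}\beta$ as $\top\,\mathsf U^{[h+1,h+1]}\beta$, and describe the blank tape by one negated bounded until.

**Lemma 6.** The formula $\varphi_\ell$ has an equivalent in EBR.

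*Proof.* Let $\langle e\rangle$ be the bounded formula saying that the next $h$ letters spell the first configuration of $C_e$. On an encoding, it holds exactly where a copy of $C_e$ starts. Let $\beta_0=\neg\bigvee_e\langle e\rangle$.

Fix a bad walk $w=e_1\cdots e_m$ and put $\beta_t=\beta_0\lor\langle e_t\rangle$. Let $\delta_w$ be the conjunction, over all positions $t$ that are first occurrences in $w$, of the until chains
$$\beta_0\,\mathsf U\,(\beta_1\,\mathsf U\cdots(\beta_{t-1}\,\mathsf U\,\langle e_t\rangle)).$$
Every encoding of $w$ satisfies $\delta_w$.

Conversely, suppose that an encoding of a walk $w'$ satisfies $\delta_w$. For each first occurrence $t$, the edge $e_t$ occurs in $w'$, and the prefix of $w'$ before its first occurrence lies in $e_1^*\cdots e_{t-1}^*$. There are no self-loops, so this prefix is a subword of $e_1\cdots e_{t-1}$. In particular, $w'$ starts with $e_1$ and ends with $\#$.

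Let $t<t'$ be consecutive first occurrences in $w$. The prefix of $w'$ before its first $e_t$ does not contain $e_{t'}$. So the prefix before its first $e_{t'}$ has the form $w_1e_tw_2$, where $w_1$ does not contain $e_t$. An embedding of this prefix in $e_1\cdots e_{t'-1}$ maps $e_t$ to a position at least $t$. Hence $w_2$ is a subword of $e_{t+1}\cdots e_{t'-1}$.

Gluing these embeddings gives an embedding of $w'$ in $w$ whose image contains all first occurrences. By Lemma 4, $w'$ is bad.

There are finitely many bad walks, and we have shown that
$$\varphi_\ell\equiv\iota_\ell\land\mathsf G\psi_\ell\land\neg\bigvee_{w\text{ bad}}\delta_w .$$
The right-hand side can be written in EBR. ∎

### 3.4 The main proof

Fix an EBR formula $\chi\equiv\varphi_\ell$ with $s$ distinct subformulas, and fix $k>D(\chi)$. Let its violation automaton have $S\le s^2$ states.

For a finite walk $w$ from $o$, let $\sigma(w)$ be its encoding with all finite exponents equal to $k$. For an edge $e:v\to v'$, let $W(e)$ be the sequence of windows that start in the factor $I_v^kC_e$. It depends only on $e$, because that factor is followed by $I_{v'}^k$. Extend $W$ to words by concatenation. If $w$ ends with $\#$, the windows of $\sigma(w)$ are $W(w)$ followed by a tail that does not depend on $w$.

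Write $q\xrightarrow{w}q'$ if the automaton can go from $q$ to $q'$ reading $W(w)$. By Lemma 1, this relation is preserved when $w$ is replaced by a subword.

**Lemma 7.** For all $\mathbf z$ and $\mathbf j$, there are states $q,q'$ such that $q\xrightarrow{y(\mathbf z)}q'$ holds and $q\xrightarrow{x(\mathbf j)}q'$ does not.

*Proof.* We omit $\mathbf z$ and $\mathbf j$. By Lemma 3, some constituent of $\chi$ is false on $\sigma(u\diamond y\#)$ and true on $\sigma(u\diamond x\#)$. Take a run witnessing the violation that fires at the first occurrence of some window.

This occurrence is not in $W(u\diamond)$, which is a common prefix of the two sequences of windows. It is not in $W(y)$ either, because every edge of $y$ occurs in $u$. So the run reads all of $W(u\diamond y)$.

Let $q$ and $q'$ be its states before and after $W(y)$. If $q\xrightarrow{x}q'$, then the constituent is also false on $\sigma(u\diamond x\#)$, a contradiction. ∎

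**Theorem 1.** The EBR+P formula $\varphi_\ell$ has an equivalent in EBR, and every such equivalent has at least $2^{2^\ell/12}$ distinct subformulas.

*Proof.* By Lemma 6, it remains to prove $S\ge2^{N/6}$. We may assume $S^2\le2^N$.

Fix $\mathbf z$. By Lemma 7 and the pigeonhole principle, there is one pair $q,q'$ with $q\xrightarrow{y(\mathbf z)}q'$ such that $q\xrightarrow{x(\mathbf j)}q'$ fails for at least $N^N/S^2\ge(N/2)^N$ tuples $\mathbf j$.

Choose a run from $q$ to $q'$ on $W(y(\mathbf z))$. For each $i$, record its state $\theta_i^0$ before $A_i(z_i)$, its state $\theta_i^1$ after $c_i$, and its state $\theta_i^2$ after $B_i(z_i)$. Call this list $\theta$ the *type* of $\mathbf z$. There are at most $S^{3N}$ types, and the type determines $q=\theta_1^0$ and $q'=\theta_N^2$.

Fix a type $\theta$ that occurs, and put
$$\mathcal Z_i=\Big\{z\subseteq[N]\ :\ \theta_i^0\xrightarrow{A_i(z)c_i}\theta_i^1\xrightarrow{B_i(z)}\theta_i^2\Big\}.$$
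Let $J_i$ be the set of those $j\in[N]$ that belong to all members of $\mathcal Z_i$ or to none.

Suppose that $j_i\notin J_i$ for some $i$. Then $j_i\in z\setminus z'$ for some $z,z'\in\mathcal Z_i$. In a run of type $\theta$, replace the part between $\theta_i^0$ and $\theta_i^2$ by a run on $A_i(z)c_iB_i(z')$. Lemma 3(2) and closure under subwords give $q\xrightarrow{x(\mathbf j)}q'$.

Thus every $\mathbf j$ for which this relation fails lies in $J_1\times\dots\times J_N$, so $\prod_i|J_i|\ge(N/2)^N$. By the inequality of arithmetic and geometric means, $\sum_i|J_i|\ge N^2/2$. The number of tuples of type $\theta$ is therefore at most
$$\prod_i|\mathcal Z_i|\le\prod_i2^{N-|J_i|}\le2^{N^2/2}.$$
There are $2^{N^2}$ tuples $\mathbf z$ in all. Hence $S^{3N}\ge2^{N^2/2}$, that is, $S\geq2^{N/6}$. ∎

**Corollary 1.** Over a fixed alphabet, translating EBR-definable formulas of size at most $n$ into EBR requires, in the worst case,

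1. $2^{2^{\Omega(n)}}$ distinct subformulas for constant-free EBR+P, and for Safety-LTL;
2. $2^{2^{2^{\Omega(n)}}}$ distinct subformulas for EBR+P with binary constants.

*Proof.* Apply Theorem 1 to the two ways of writing $\varphi_\ell$. Safety-LTL consists of the future formulas in negation normal form whose temporal operators are $\mathsf X$, $\mathsf G$ and $\mathsf R$. It defines every safety language of LTL [4]. So the fixed formula $\mathsf G\alpha$ can be replaced by a fixed Safety-LTL formula. ∎

## 4 The number of exponentials is optimal

In this section, we fix a language $L\subseteq\Gamma^\omega$ definable in EBR. Its *residuals* are the languages $x^{-1}L=\{\tau:x\tau\in L\}$ for $x\in\Gamma^*$. Let $K\ge\max(2,|\Gamma|)$ bound their number. We construct an EBR formula for $L$ of size $2^{K^{O(1)}}$, although nothing is assumed about the lookahead or the size of a formula that defines $L$.

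The residuals are the states of a deterministic automaton, whose transitions preserve inclusion. By Lemma 1, $\sigma\notin L$ iff some prefix of $\sigma$ leads to the state $\emptyset$. A *component* is a strongly connected component of this automaton.

### 4.1 From state sequences to walks

Let $\mu(x)$ be the map on states induced by a nonempty word $x$. Let $T$ be the semigroup of these maps, composed from left to right. It has at most $M=K^K$ elements.

Consider the graph whose vertices are the idempotents of $T$ and an extra vertex $o$. For each vertex $e$, each $g\in T$ and each idempotent $f$, it has an edge $(e,g,f)$ from $e$ to $f$, which acts on states as $gf$. There are $2^{K^{O(1)}}$ edges. For a walk $u$ from $o$, let $[u]$ be the state to which it leads from $L$. If $u$ ends at an idempotent $e$, then $e$ fixes $[u]$.

A position $t\ge M$ of $\sigma$ is a *cut* if $\mu(\sigma[i,t))\,e=\mu(\sigma[i,t))$ for some idempotent $e$ and some $i$ with $t-M\le i<t$. Let $e_t$ be the first such $e$ in a fixed ordering.

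Every interval $(t,t+M]$ with $t\ge M$ contains a cut. Indeed, there are $t<t'<t''\le t+M+1$ with $\mu(\sigma[t,t'))=\mu(\sigma[t,t''))$, and an idempotent power of $\mu(\sigma[t',t''))$ shows that $t'$ is a cut.

Let $t_0<t_1<\cdots$ be the cuts. The *derived walk* $d_0d_1\cdots$ of $\sigma$ is given by
$$d_0=(o,\mu(\sigma[0,t_0)),e_{t_0}),\qquad d_i=(e_{t_{i-1}},\mu(\sigma[t_{i-1},t_i)),e_{t_i}).$$
The state after $\sigma[0,t_i)$ is fixed by $e_{t_i}$. By induction, it equals $[d_0\cdots d_i]$.

**Lemma 8.** Let $uw$ be a walk from $o$, where $u$ is nonempty and every edge of $w$ occurs in $u$.

1. If $w$ is a closed walk, then $[u]\subseteq[uw]$.
2. If $[u]\ne\emptyset$, then $[uw]\ne\emptyset$.

*Proof.* Let $k$ exceed the lookahead of an EBR formula for $L$. For each $g\in T$, fix a nonempty word $x_g$ with $\mu(x_g)=g$. Spell the edge $(e,g,f)$ as $x_gx_f^k$, and write $\mathrm{sp}$ for the spelling of a walk. Then $\mathrm{sp}(u)$ leads to $[u]$.

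The windows that end within the spelling of an edge depend only on that edge, since it is preceded by $x_e^k$, or by nothing if $e=o$. Let $\tau\in[u]$.

For item 1, the windows of $\mathrm{sp}(uw)\tau$ are obtained from those of $\mathrm{sp}(u)\tau$ by inserting windows that have already occurred. For item 2, let $f$ be the last vertex of $uw$. Every window of $\mathrm{sp}(uw)x_f^\omega$ already occurs within $\mathrm{sp}(u)$. In both cases, Lemma 2 shows that the new word is in $L$. ∎

**Lemma 9.** For each component $C$ and idempotent $e$, at most one state of $C$ has the form $[u]$ with $u$ ending at $e$.

*Proof.* Suppose that $q=[u]$ and $q'$ are two such states. Choose $g,g'\in T$ with $qg=q'$ and $q'g'=q$, and let $a=(e,g,e)$ and $a'=(e,g',e)$. Both states are fixed by $e$. So Lemma 8(1) gives
$$q=[uaa']\subseteq[uaa'a]=q'\subseteq[uaa'aa']=q.\qquad∎$$

We denote this state, when it exists, by $C(e)$. Let $E_C$ be the set of edges $(e,g,f)$ such that $C(e)$ and $C(f)$ exist and $C(e)gf=C(f)$.

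Lemma 9 also implies that, for a self-loop $b$ at the last vertex of $u$,
$$[ub^r]=[ub^K]\quad\text{for all }r\ge K.\tag{1}$$
Indeed, two of $[u],[ub],\dots,[ub^K]$ coincide. So two consecutive ones lie in the same component and are equal.

**Lemma 10.** There is a family $\mathcal S$ of $2^{K^{O(1)}}$ sets of edges with the following property. For every nonempty walk $u$ from $o$, there is a walk $\hat u$ from $o$ that has the same last vertex, satisfies $[\hat u]=[u]$, contains every edge of $u$, and has its set of edges in $\mathcal S$.

*Proof.* Apart from its first edge and fewer than $K$ edges that change component, $u$ uses only edges from the sets $E_C$ of the components that it visits.

For each component $C$ visited after the first edge, choose a moment at which $u$ is at a vertex $v$ in state $C(v)$. There, for each $(e,g,f)\in E_C$, insert the closed walk $(v,g_1,e)(e,g,f)(f,g_2,v)$, where $C(v)g_1=C(e)$ and $C(f)g_2=C(v)$. Such $g_1,g_2\in T$ exist by strong connectivity; if the two states coincide, use the idempotent that fixes them.

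The inserted edges belong to $E_C$, and the inserted walks do not change the state. The edge set of the result is determined by a set of components and at most $K$ further edges. ∎

### 4.2 Patterns

We use two kinds of *tests* on the indices of a derived walk.

- A set $A$ of edges is passed at index $i$ if $d_i\in A$. Its language is $A^*$.
- A pair $(b,r)$, with $b$ an edge and $1\le r<K$, is passed at $i$ if $d_i=b$ and $d_i\cdots d_{i+r}\ne b^{r+1}$. Its language is $\{b^j:0\le j\le r\}$.

We allow only the following sets as tests: singletons and, for $S\in\mathcal S$, a component $C$ and vertices $v,v'$, the set $A(S,C,v,v')$ of edges that lie on some walk from $v$ to $v'$ within $S\cap E_C$.

A *pattern* is a sequence of at most $2K$ tests, and its language is the concatenation of theirs. There are $2^{K^{O(1)}}$ patterns. An interval of indices *matches* a pattern if it splits into consecutive, possibly empty pieces, one per test, such that each index passes the test of its piece. The edges of a matching interval form a word in the language of the pattern.

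Let $b,b'$ be edges and $p,p'$ states. A pattern is *sound for* $(b,p,b',p')$ if $p\cdot wb'\subseteq p'$ for every walk $w$ in its language that goes from the target of $b$ to the source of $b'$.

**Lemma 11.** Let $1\le i<i'$ be consecutive first occurrences of edges in a derived walk. Then the interval strictly between $i$ and $i'$ matches a pattern that is sound for $(d_i,[d_0\cdots d_i],d_{i'},[d_0\cdots d_{i'}])$.

*Proof.* Let $u=d_0\cdots d_i$ and $w=d_{i+1}\cdots d_{i'-1}$. Take $\hat u$ from Lemma 10, with edge set $S$. Every edge of $w$ is in $S$. Reading $w$ from $[u]$, factor it as
$$w=w_0\,b_1^{r_1}\,w_1\cdots b_m^{r_m}\,w_m,\qquad m<K,$$
where the state stays in one component $C_h$ along $w_h$, the first edge of $b_h^{r_h}$ leaves $C_{h-1}$, and $b_h^{r_h}$ is not followed by another $b_h$. The last condition also holds at the end of $w$, since $d_{i'}$ is new.

Let $w_h$ go from $v_h$ to $v_h'$. Use the test $A(S,C_h,v_h,v'_h)$ for $w_h$. For $b_h^{r_h}$, use $(b_h,r_h)$ if $r_h<K$, and $\{b_h\}$ otherwise. The interval matches this pattern.

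For soundness, let $w'=w_0'b_1^{j_1}w_1'\cdots b_m^{j_m}w_m'$ be a walk in the language of the pattern, with the same endpoints as $w$. Each $w'_h$ is a factor of a walk $w_h''$ from $v_h$ to $v_h'$ within $S\cap E_{C_h}$. Put
$$w''=w_0''\,b_1^{\max(j_1,r_1)}\,w_1''\cdots b_m^{\max(j_m,r_m)}\,w_m''.$$
An exponent differs from $r_h$ only if $r_h\ge K$, in which case $b_h$ is a self-loop. So $w''$ is a walk within $S$. Each $w''_h$ leads from $C_h(v_h)$ to $C_h(v'_h)$, as $w_h$ does. Together with (1), this gives $[\hat uw'']=[uw]$.

The walk $w'$ is a subword of $w''$ with the same endpoints. Hence $w''$ is obtained from $w'$ by inserting closed walks, all of whose edges occur in $\hat u$. Applying Lemma 8(1) to each insertion gives
$$[u]\cdot w'=[\hat uw']\subseteq[\hat uw'']=[uw].$$
Reading $d_{i'}$ preserves this inclusion. ∎

### 4.3 The main proof

**Theorem 2.** Let $L\subseteq\Gamma^\omega$ be definable in EBR and have at most $K$ residuals, where $K\ge\max(2,|\Gamma|)$. Then $L$ is defined by a constant-free EBR formula of size $2^{K^{O(1)}}$.

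*Proof.* Say that position $t$ of $\sigma$ *has index* $i\ge1$ if $t+M=t_{i-1}$. We need the following properties of a position:

- $\mathit{cur}_b$: it has an index $i$, and $d_i=b$;
- $\mathit{next}_b$: it has an index $i$, and $d_{i+1}=b$;
- $\mathit{ok}_\tau$, for a test $\tau$: it has no index, or it has an index $i$ and $i+1$ passes $\tau$;
- $\mathit{init}_{b,p}$, used only at position $0$: $d_1=b$ and $[d_0d_1]=p$.

Each property depends only on the next $(K+2)M$ letters. It is decided by a procedure that inspects these letters while storing $O(1)$ offsets and $O(K)$ elements of $T$. This procedure has $2^{K^{O(1)}}$ configurations, and its moves are labelled by disjunctions of formulas $\mathsf X^ja$ with $a\in\Gamma$. By Proposition 2, each property is expressed by a constant-free bounded formula of size $2^{K^{O(1)}}$.

For distinct edges $b,b'$ that do not leave $o$, and states $p,p'$, let $\mathit{step}(b,p,b',p')$ be
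$$(\neg\mathit{cur}_{b'}\,\mathsf U\,\mathit{cur}_b)\ \land\bigvee_{\tau_1,\dots,\tau_m}\neg\mathit{cur}_b\,\mathsf U\,\big(\mathit{ok}_{\tau_1}\,\mathsf U\cdots(\mathit{ok}_{\tau_m}\,\mathsf U\,\mathit{next}_{b'})\big),$$
where the disjunction ranges over the patterns that are sound for $(b,p,b',p')$.

Consider a graph with a source, a target, and a node $(b,p)$ for each edge $b$ not leaving $o$ and each state $p$. Its arcs go

- from the source to $(b,p)$, with label $\mathit{init}_{b,p}$;
- from $(b,p)$ to $(b',p')$, for $b\ne b'$, with label $\mathit{step}(b,p,b',p')$;
- from $(b,\emptyset)$ to the target, with label $\top$.

We claim that $\sigma\notin L$ iff some path from the source to the target has only labels that are true on $\sigma$.

Suppose that $\sigma\notin L$. By Lemma 8(2), the least $i\ge1$ with $[d_0\cdots d_i]=\emptyset$ is a first occurrence. Take the first occurrences from $1$ to $i$, each paired with the state reached there. By Lemma 11, they form such a path.

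Conversely, we show that along such a path, for each node $(b,p)$, the edge $b$ occurs in the derived walk and the state after its first occurrence is included in $p$. This is clear for the first node.

Suppose that it holds for $(b,p)$ and that $\mathit{step}(b,p,b',p')$ is true. Then $b$ and $b'$ both occur, and their first occurrences satisfy $i<i'$. In a true disjunct, the part covered by $\neg\mathit{cur}_b$ ends before the position with index $i$. Also, $\mathit{next}_{b'}$ cannot hold before the position with index $i'-1$. So the indices $i+1,\dots,i'-1$ match a sound pattern, and the state after $d_{i'}$ is included in $p'$. At the last node the state is $\emptyset$, which proves the claim.

By Proposition 2, the complement of $L$ is defined by a positive Boolean combination of until chains of size $2^{K^{O(1)}}$. Its negation is the required formula. ∎

**Corollary 2.** If an EBR+P formula of size $n$ has an equivalent in EBR, then it has a constant-free one of size $2^{2^{2^{O(n)}}}$. If the given formula is constant-free, size $2^{2^{O(n^2)}}$ suffices.

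*Proof.* Let $D$ be the lookahead of the formula, and let $\Sigma$ consist of its propositions. Treat its maximal pure past subformulas as propositions. Build the violation automaton on the syntax tree, without merging equal subformulas, so that it has at most $n$ states.

The truth values of the pure past subformulas at a position are determined by the current letter and their values at the previous position. So the residual after a prefix is determined by these values at the last $D+1$ positions, the set of states that the violation automaton can reach, and the set of constituents already violated.

We can therefore take $K=2^{O(n(D+1))}$ in Theorem 2. Finally, $D\le2^{O(n)}$ in general, and $D\le n$ for constant-free formulas. ∎

## 5 Conclusions

The separation in [6] shows that some properties need the pure past layer. We have shown that the layer also matters for properties that do not need it. Removing it costs two exponentials for constant-free formulas and three for formulas with binary constants, and never more. One fixed past formula suffices to force these costs, and sharing subformulas does not avoid them.

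Two quantitative questions remain. For constant-free formulas, the innermost exponent lies between $\Omega(n)$ and $O(n^2)$. For Safety-LTL inputs, we proved the doubly exponential lower bound but not a matching upper bound.
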